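# Evaluating Arbitrary Treatment Allocation Algorithms from One Randomized Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation algorithm gives at most $k$ treatments to the $n$ agents in one arm of a randomized trial, and the other arm is left untreated. Comparing the arms estimates the effect per treatment with squared error of order $n/k^2$. For one-round index policies, Boehmer et al. reduce this to order $1/k$. We show that nearly this precision is available for *every* algorithm, including those that run for many rounds, treat agents repeatedly, and learn from the trial as it unfolds. Let $\alpha$ be the fraction treated per round. The effect realized in the trial can be estimated without bias and with squared error $O(\log(e/\alpha)/k)$ for one round, and $O(\log^2(e/\alpha)/k)$ for any number of rounds. The bounds hold in finite samples for bounded rewards, with no overlap, smoothness, stability, or outcome model. We prove matching lower bounds for one round and for $2\le T\le\alpha^{-1/2}$ rounds, so adaptivity costs exactly one logarithm. With black-box access to the algorithm, the one-round rate is attained in polynomial time, whereas two rounds can require exponentially many queries.

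## 1 Introduction

Programs with too few resources for all their participants often let an algorithm decide who is served. Such an algorithm is tested by running it on one arm of a randomized control trial (RCT). Most agents in that arm are never treated, and the noise in their outcomes can swamp the effect on the few who are.

Motivated by a maternal health program, Boehmer et al. [3] removed this noise for policies that rank agents by a fixed index and treat the top of the list once. Their *subgroup estimator* compares the treated agents with those whom the policy would have chosen in the control arm. The trial that motivated them lasted several rounds and already fell outside their theory. So do policies that solve a joint optimization problem or retrain on incoming data.

This raises the question of how much of the gain depends on the index structure. *We show that for an arbitrary algorithm, the dilution factor $n/k$ can be replaced by one or two logarithms, and that these logarithms are necessary.*

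| Policies | Estimator | Order of squared error |
|---|---|---|
| One-round index | subgroup [3] | $1/k$ (asymptotically) |
| Arbitrary | base [3], reshuffling [9] | $n/k^2$ |
| Arbitrary, one round | this paper | $\log(e/\alpha)/k$ |
| Arbitrary, adaptive | this paper | $\log^2(e/\alpha)/k$ |

In **Section 3**, we review earlier estimators and give one policy on which they all fail. In **Section 4.1**, we introduce the *replica estimator*, which builds a comparison group by rerunning the policy with a few treated agents held fixed. In **Section 4.2**, we extend it to adaptive policies and state our main theorem. **Section 4.3** gives the lower bounds, and **Section 4.4** treats computation. Full proofs are in the appendix. Our results concern rates: the constants in the main theorem are large, and we report no experiments.

## 2 Preliminaries

There are $N=2n$ agents. The policy arm $Z$ is a uniformly random $n$-subset of $[N]$, and its complement is the control arm. In each round $t\le T$, the policy treats a set $S_t\subseteq Z$ of at most $b$ agents, where $1\le b\le n$. We write $\alpha=b/n$ and $k=Tb$, and call $(S_1,\dots,S_T)$ the *schedule*.

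A *population* specifies each agent's observations and final reward in $[-1,1]$ as functions of that agent's own treatment sequence. Observations made before round $t$ depend only on earlier treatments. Let $R_i$ be the observed reward of agent $i$, and let $y_i$ be its reward if never treated.

Let $D_t$ be everything observed before round $t$, in both arms. A *policy* is any sequence of maps with $S_t=\pi_t(Z,D_t)$. The analyst knows these maps. For a randomized policy, we condition on its seed, which the analyst also knows.

Our estimand is the *realized effect*
$$\tau^{\rm real}=\frac1k\sum_{i\in Z}(R_i-y_i),$$
a normalized version of Rosenbaum's attributable effect [14]. As in [9], the population is fixed. Our upper bounds also apply to i.i.d. agents, by conditioning on the pooled sample. In that model, $\mathbb E\tau^{\rm real}$ is the estimand $\tau^{\rm new}$ of [3] or its sequential analogue.

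**Notation.** Logarithms are natural, and $c,C$ are positive absolute constants whose values may change. We write $y(S)=\sum_{i\in S}y_i$, $H$ for entropy, and $\mathrm I$ for mutual information. Put
$$\Lambda=\log(e/\alpha),\qquad \psi(s)=s\log(eN/s),\qquad \psi(0)=0.$$
The function $\psi$ is increasing and concave on $[0,N]$. A random set $X\subseteq[N]$ with inclusion probabilities $p_i$ satisfies
$$H(X)\le\sum_i p_i\log(e/p_i)\le\psi(\mathbb E|X|).\tag{1}$$
A random set $Z$ is *spread on $U$* if $\mathbb P(I\subseteq Z)\le(3/4)^{|I|}$ for all $I\subseteq U$. The policy arm is spread on $[N]$, since $\mathbb P(I\subseteq Z)\le2^{-|I|}$.

## 3 Challenges and Previous Work

### 3.1 Previous Approaches

The *base estimator* is the difference between the arms' total rewards, divided by $k$. For every policy its error is $(y(Z)-y(Z^c))/k$, which has mean square at most $4n/k^2$.

Mate et al. [9] observed that one can identify all assignments to arms that would have produced the observed schedule. Their *reshuffling estimator* averages the base estimator over these assignments. It applies to every policy and never increases the variance. Boehmer et al. [3], building on Imai and Li [7], proved asymptotic normality of the base, subgroup, and hybrid estimators for one-round index policies.

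Other ways of gaining precision require structure or a change of design. Triggered analysis of online experiments takes exposure to be a property of the individual [4]. Lee et al. [8] randomize priority queues. We know of no earlier guarantee that improves on the order $n/k^2$ for general policies.

### 3.2 Shortcomings and Challenges

Let $n$ be odd, $T=1$, and $b\le n/2$. Half of the agents have observable type $y_i=1$ and half have $y_i=-1$. Treated agents earn zero. The policy treats $b$ agents of the majority type in its arm.

Put $\Delta=y(Z)$ and $\sigma=\operatorname{sign}\Delta$. The errors of the base, subgroup, and reshuffling estimators are
$$2\Delta/k,\qquad 2\sigma,\qquad 2\,\mathbb E[\Delta\mid S_1]/k.$$
The subgroup estimator is therefore inconsistent. Since $S_1$ determines $\sigma$, we have $\mathbb E|\mathbb E[\Delta\mid S_1]|=\mathbb E|\Delta|\asymp\sqrt n$, so reshuffling gains only a constant factor. All three errors have the same sign, so no convex combination beats the best of them.

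The example also explains our choice of estimand. Draw the types independently, with type $1$ having probability $\frac12\pm\frac1{10\sqrt n}$. By the central limit theorem, the two values of $\tau^{\rm new}=-\mathbb E\sigma$ stay a constant apart, while the total variation distance between the two experiments stays bounded away from one. For general policies, the *expected* effect has no uniformly consistent estimator.

Adaptivity adds a second obstacle. Once a hypothetical schedule departs from the observed one, the policy's later inputs are missing. We can simulate only one round off the observed path.

### 3.3 Tools from Other Areas

Spread distributions are central to work on sunflowers and thresholds [1, 5], and Mossel et al. [11] study them by posterior resampling. Conditioning on a small random sample to reduce fluctuations is the idea behind pinning lemmas [10, 13]. Lemma 4.2 is a one-sided form of the density-restoring partition of Göös, Pitassi, and Watson [6]. Choosing estimator weights by convex optimization is also established practice; see, e.g., [2]. Our main new ingredients are Lemma 4.1 and the way it is combined with density restoration.

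## 4 Methodology

### 4.1 Replica Estimator

Consider one round with treated set $S$. We must estimate $y(S)$ without seeing any of its terms. An independent rerun of the policy gives a set with the right distribution, but its total reward may be very different from $y(S)$.

We therefore retain a random fraction of $S$, of order $1/\Lambda$, as *anchors*. We then draw a *replica* of $S$ from its conditional distribution given the anchors. The anchors are a random sample of both sets, so the two sets have similar total rewards. The anchors also carry little information about $Z$, so a constant fraction of the replica falls in the control arm. Those agents join the comparison group, and we repeat the procedure on the rest.

**Lemma 4.1 (comparison groups).** *Let $(Z,S)$ be any pair of random subsets of $[N]$ such that $Z$ is spread on a fixed set $U$ and $S\subseteq Z\cap U$. Put $s=\mathbb E|S|$. There is a randomized rule, depending only on the law of $(Z,S)$, that maps $(Z,S)$ to a vector $w\ge0$ supported outside $Z$, with*

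1. $\mathbb Ew=\mathbb E\mathbf 1_S$;
2. $\mathbb E\langle\mathbf 1_S-w,y\rangle^2\le C\psi(s)$ *for all* $y\in[-1,1]^N$;
3. $H(w)\le s/5$.

For $T=1$, we apply the lemma to $(Z,S_1)$ and set
$$\theta^{\rm rep}=\frac1k\Big(\sum_{i\in S_1}R_i-\sum_{i\notin Z}w_iR_i\Big).$$
Its error is $\langle\mathbf 1_{S_1}-w,y\rangle/k$. Property 3 is needed only for several rounds.

### 4.2 Inference for Adaptive Policies

We would like to apply Lemma 4.1 in each round, conditionally on the past. However, past decisions reveal information about $Z$, which may then fail to be spread. We repair this by enlarging the subgroup to include agents whose membership in $Z$ has become too predictable.

**Lemma 4.2 (restoring spread).** *Let $Z$ be a random subset of $[N]$ that always contains a fixed set $A$. There are a function $J=J(Z)$ and sets $I^{(j)}$ disjoint from $A$ such that*

1. $I^{(J)}\subseteq Z$;
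2. *given $J=j$, the set $Z$ is spread on $[N]\setminus(A\cup I^{(j)})$;*
3. $H(J)\le1+\log(4/3)\,\mathbb E|I^{(J)}|$.

After the trial, the analyst builds a record $F_t$ and a subgroup $A_t$. Initially both are empty and $w_0=0$. For $t=1,\dots,T$:

1. Apply Lemma 4.2, with $A=A_{t-1}$, to the law of $Z$ given $(F_{t-1},S_t,w_{t-1})$. Let $J_t$ and $I_t$ be the resulting index and set.
2. Put $F_t=(F_{t-1},S_t,w_{t-1},J_t)$ and $A_t=A_{t-1}\cup I_t$.
3. Apply Lemma 4.1, with $U=[N]\setminus A_{t-1}$, to the law of $(Z,I_t)$ given $F_{t-1}$. Use fresh randomness to draw $w_t$.

The replica estimator is
$$\theta^{\rm rep}=\frac1k\Big(\sum_{i\in A_T}R_i-\sum_{t=1}^T\sum_{i\notin Z}w_{t,i}R_i\Big).$$

**Theorem 4.3 (main result).** *For every policy and population, $\theta^{\rm rep}$ is determined by the policy, the trial data, and independent randomness. It satisfies $\mathbb E[\theta^{\rm rep}-\tau^{\rm real}]=0$ and*
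$$\mathbb E(\theta^{\rm rep}-\tau^{\rm real})^2\le
\begin{cases}C\Lambda/k,&T=1,\\ C\Lambda^2/k,&T\ge2.\end{cases}$$
*For $T\ge2$, if $H_\pi$ denotes the entropy of the schedule, then more precisely*
$$\mathbb E(\theta^{\rm rep}-\tau^{\rm real})^2\le \frac{C(H_\pi+T)}{k^2}\log\Big(e+\frac{NT}{H_\pi+T}\Big).\tag{2}$$

The theorem allows a change in one agent to alter every later decision. Bound (2) depends on the policy only through the information in its schedule.

**Confidence intervals.** Let $V$ be the bound $C\Lambda/k$ or $C\Lambda^2/k$. By Chebyshev's inequality, $\theta^{\rm rep}\pm\sqrt{V/\beta}$ contains $\tau^{\rm real}$ with probability at least $1-\beta$, at every sample size.

**Expected effects.** For i.i.d. agents, $\theta^{\rm rep}$ is unbiased for $\tau^{\rm new}$, with mean squared error at most $2V+2\operatorname{Var}(\tau^{\rm real})$. The only extra cost is the variability of the policy's actual effect between trials.

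**Policy comparison.** Suppose two policies each read only their own arm and share a control arm, with all arms of size $n$. The theorem applies to each policy after conditioning on the other's arm. The difference of their realized effects can thus be estimated at the same rate.

### 4.3 Lower Bounds

Define the minimax risk
$$\mathcal R(n,b,T)=\sup_\pi\ \inf_\theta\ \sup_{\rm population}\mathbb E(\theta-\tau^{\rm real})^2.$$
The infimum is over all estimators, which may be biased, nonlinear, and tailored to $\pi$.

**Theorem 4.4.** *If $n\ge144$ and $k\le n$, then*
$$\mathcal R(n,b,T)\ge
\begin{cases}c\min\{1,\Lambda/k\},&T=1,\\ c\min\{1,\log^2(en/k)/k\},&T\ge2.\end{cases}$$
*This holds even for deterministic policies that read only their own arm and treat each agent at most once.*

Replacing every missing $y_i$ by zero gives error at most one. Moreover, $T\le\alpha^{-1/2}$ implies $k\le n$ and $\log(en/k)\ge\Lambda/2$. The two theorems therefore match.

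**Corollary 4.5.** *For $n\ge144$, up to absolute constants,*
$$\mathcal R(n,b,T)\asymp
\begin{cases}\min\{1,\ \log(e/\alpha)/k\},&T=1,\\ \min\{1,\ \log^2(e/\alpha)/k\},&2\le T\le\alpha^{-1/2}.\end{cases}$$

The first logarithm arises because some groups of about $\Lambda$ similar agents land entirely in the policy arm. The second arises because an adaptive policy can pilot one agent in each of many such groups, and then treat only the groups whose pilot responds.

The corollary extends to $T\le\alpha^{-1+\varepsilon}$, with constants depending on $\varepsilon$. We do not determine the exact logarithmic factor for $T$ closer to $1/\alpha$. The lower bounds concern fixed populations, and we do not claim them for i.i.d. agents.

### 4.4 Computation

The replica estimator samples from conditional distributions, which can be expensive. For one round there is an efficient substitute.

Call an estimator *linear* if it has the form $\frac1k(\sum_{i\in S_1}R_i+\sum_{i\notin S_1}v_iR_i)$, with possibly random weights that do not depend on the rewards. Setting $v_i=1$ on $S_1$, its error is $\langle v,y\rangle/k$. For the given policy and covariates, let
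$$r^*=\inf_v\max_{y\in[-1,1]^N}\mathbb E\langle v,y\rangle^2.$$
The base, subgroup, reshuffling, and replica estimators are all linear. In particular, $r^*\le Ck\Lambda$.

Draw $M-1$ independent assignments and insert the actual one at a uniformly random position. Run the policy on each, obtaining treated sets $S^1,\dots,S^M$. Then solve the semidefinite program
$$\min\ \operatorname{tr}\Gamma\quad\text{subject to}\quad \Gamma\text{ diagonal},\quad v^j=1\text{ on }S^j,\quad \frac1M\sum_{j=1}^M v^j(v^j)^\top\preceq\Gamma.\tag{3}$$
Let $\theta^{\rm sdp}$ be the linear estimator that uses the vector belonging to the actual assignment.

**Theorem 4.6.** *Let $T=1$. For every $M$, the interval $\theta^{\rm sdp}\pm k^{-1}\sqrt{\operatorname{tr}\Gamma/\beta}$ contains $\tau^{\rm real}$ with probability at least $1-\beta$. For $M\ge20N^2b^2$,*
$$k^2\,\mathbb E(\theta^{\rm sdp}-\tau^{\rm real})^2\le\mathbb E\operatorname{tr}\Gamma\le2r^*+1.$$

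No efficient black-box method exists for two rounds. Here a *query* evaluates a map $\pi_t$ on an input of the analyst's choice.

**Theorem 4.7.** *Let $T=2$, $n\ge32$, and $4\le b\le n/2$. Consider an estimator whose only access to the policy is through the trial data and at most $\binom nb/24$ queries. For some policy and population, its mean squared error is at least $c\min\{1,n/k^2\}$.*

# Appendix

## A Additional Material for Section 4.1

We prove Lemma 4.1. A *$\rho$-thinning* of a set keeps each element independently with probability $\rho$. If $B$ is a $\rho$-thinning of a random set $X$ and $y\in[-1,1]^N$, then conditioning on $X$ gives
$$\mathbb E\big(y(X)-y(B)/\rho\big)^2\le\mathbb E|X|/\rho.\tag{4}$$

**Construction.** Set $X_0=S$. Having defined the random set $X_j\subseteq U$, put $s_j=\mathbb E|X_j|$. Stop if $s_j=0$. Otherwise set
$$\ell_j=\log(eN/s_j)\ge1,\qquad \rho_j=\frac1{500\,\ell_j},$$
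and take the following steps.

- Let $B_j$ be a $\rho_j$-thinning of $X_j$.
- Draw $X_j'$ from the conditional law of $X_j$ given $B_j$, independently of all earlier variables given $B_j$.
- Let $X_{j+1}=X_j'\cap Z$, and let $W_j$ be a $\rho_j$-thinning of $X_j'\setminus Z$.

The pairs $(X_j,B_j)$ and $(X_j',B_j)$ have the same law. In particular, $X_j'\subseteq U$. Define
$$w=\sum_j\mathbf 1_{W_j}/\rho_j,$$
which is nonnegative and supported outside $Z$. By (1),
$$H(B_j),\ H(W_j)\le\psi(\rho_js_j)=s_j\,\frac{\ell_j+\log500+\log\ell_j}{500\,\ell_j}\le0.02\,s_j.\tag{5}$$

**Contraction.** For a fixed $I\subseteq U$, the spread property gives
$$\mathbb Ee^{|I\cap Z|}=\sum_{I'\subseteq I}(e-1)^{|I'|}\,\mathbb P(I'\subseteq Z)\le\big(1+\tfrac34(e-1)\big)^{|I|}\le e^{0.83|I|}.$$
Hence $f(I,z)=|I\cap z|-0.83|I|$ satisfies $\mathbb E_Qe^f\le1$, where $Q$ is the product of the laws of $X_j'$ and $Z$. Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to their joint law $P$. Since $Z\to B_j\to X_j'$ is a Markov chain,
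$$s_{j+1}-0.83\,s_j\le\mathrm I(X_j';Z)\le H(B_j)\le0.02\,s_j.$$
Thus $s_j\le\gamma^js$ with $\gamma=0.85$. As $\sum_js_j<\infty$, almost surely only finitely many of the sets are nonempty. So $w$ is finite and takes countably many values.

**Property 1.** We have
$$\mathbb E\mathbf 1_{W_j}/\rho_j=\mathbb E\mathbf 1_{X_j'\setminus Z}=\mathbb E\mathbf 1_{X_j}-\mathbb E\mathbf 1_{X_{j+1}}.$$
The sum over $j$ telescopes to $\mathbb E\mathbf 1_S$.

**Property 2.** Telescoping pathwise gives
$$\langle\mathbf 1_S-w,y\rangle=\sum_j\left[\Big(y(X_j)-\frac{y(B_j)}{\rho_j}\Big)+\Big(\frac{y(B_j)}{\rho_j}-y(X_j')\Big)+\Big(y(X_j'\setminus Z)-\frac{y(W_j)}{\rho_j}\Big)\right].$$
By (4), each of the three terms has second moment at most $s_j/\rho_j=500\,\psi(s_j)$. For the middle term, this uses the equality in law of $(X_j',B_j)$ and $(X_j,B_j)$. Moreover,
$$\psi(s_j)\le\psi(\gamma^js)\le(1+j)\gamma^j\psi(s).$$
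Minkowski's inequality bounds the $L^2$ norm of the sum by
$$3\sqrt{500\,\psi(s)}\sum_{j\ge0}\sqrt{(1+j)\gamma^j}\le C\sqrt{\psi(s)}.$$

**Property 3.** By (5), $H(w)\le\sum_jH(W_j)\le0.02\,s/(1-\gamma)\le s/5$. ∎

## B Additional Material for Section 4.2

### B.1 Proof of Lemma 4.2

Put $q=3/4$, and let $Q_1$ be the support of $Z$. While $Q_j$ is nonempty, choose an inclusion-maximal set $I^{(j)}$ disjoint from $A$ with
$$\mathbb P(I^{(j)}\subseteq Z\mid Z\in Q_j)\ge q^{|I^{(j)}|}.$$
The empty set qualifies, so a choice exists. Break ties by a fixed rule. Let $E_j=\{z\in Q_j:I^{(j)}\subseteq z\}$ and $Q_{j+1}=Q_j\setminus E_j$. The nonempty sets $E_j$ partition the support. Define $J$ by $Z\in E_J$, so that property 1 holds.

If $I$ is nonempty and disjoint from $A\cup I^{(j)}$, maximality gives
$$\mathbb P(I\cup I^{(j)}\subseteq Z\mid Z\in Q_j)<q^{|I|+|I^{(j)}|}.$$
Dividing by $\mathbb P(Z\in E_j\mid Z\in Q_j)\ge q^{|I^{(j)}|}$ proves property 2.

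Finally, let $x_j=\mathbb P(Z\in Q_j)$. Then $\mathbb P(J=j)=x_j-x_{j+1}\ge q^{|I^{(j)}|}x_j$, so
$$H(J)\le\log(1/q)\,\mathbb E|I^{(J)}|+\sum_j(x_j-x_{j+1})\log(1/x_j).$$
The last sum is at most $\int_0^1\log(1/x)\,dx=1$. ∎

### B.2 Proof of Theorem 4.3

For $T=1$, Lemma 4.1 gives the result, since $\psi(b)\le Cb\Lambda$. Let $T\ge2$.

**Step 1: The construction is well defined.** By induction and Lemma 4.2, $A_t$ is determined by $F_t$ and contained in $Z$, and given $F_t$ the arm $Z$ is spread on $[N]\setminus A_t$. Thus both lemmas apply where they are used.

We check that the analyst knows the conditional laws involved. Suppose the law of $(Z,w_{t-1})$ given the realized value of $F_{t-1}$ is known, as it is for $t=1$. Every assignment $z$ in its support produces the observed schedule through round $t-1$. Under $z$, every agent would have had its actual treatment history, so the data before round $t$ would have been the observed $D_t$. This is the observation of [9]. The analyst therefore knows the next decision $\pi_t(z,D_t)$ for all such $z$.

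This determines the law of $(Z,w_{t-1},S_t)$ given $F_{t-1}$. It determines the partition of Lemma 4.2 for every possible value of $(S_t,w_{t-1})$, and hence the law of $(Z,I_t)$ given $F_{t-1}$ and the rule for drawing $w_t$. Conditioning on the realized $F_t$ gives the law of $(Z,w_t)$ and completes the induction. No response to an unrealized treatment is needed.

**Step 2: The subgroup contains all treated agents.** Given $F_t$, each $i\in S_t$ lies in $Z$ with probability one. An agent outside $A_t$ does so with probability at most $3/4$. Hence $S_t\subseteq A_t$, and $R_i=y_i$ outside $A_T$. Since the sets $I_t$ partition $A_T$,
$$k(\theta^{\rm rep}-\tau^{\rm real})=\sum_{t=1}^Te_t,\qquad e_t=\langle\mathbf 1_{I_t}-w_t,y\rangle.$$

**Step 3: Errors two rounds apart are orthogonal.** Put $a_t=\mathbb E[|I_t|\mid F_{t-1}]$ and $a=\mathbb E|A_T|=\sum_t\mathbb Ea_t$. Lemma 4.1 gives
$$\mathbb E[e_t\mid F_{t-1}]=0,\qquad \mathbb E[e_t^2\mid F_{t-1}]\le C\psi(a_t).$$
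The first identity proves unbiasedness. The record $F_{t+1}$ determines $I_t$ and $w_t$, and hence $e_t$. It follows that $\mathbb E[e_te_u]=0$ for $u\ge t+2$. Using $2e_te_{t+1}\le e_t^2+e_{t+1}^2$ and the concavity of $\psi$,
$$\mathbb E\Big(\sum_te_t\Big)^2\le3\sum_t\mathbb Ee_t^2\le CT\psi(a/T).\tag{6}$$

**Step 4: The subgroup is small.** Given $F_T$, the arm $Z$ contains $A_T$, which leaves at most a fraction $2^{-|A_T|}$ of all assignments. Since $Z$ is uniform,
$$a\log2\le\mathrm I(Z;F_T)\le H(F_T).$$
We bound $H(F_T)$ by the chain rule. The three entries added in round $t$ satisfy
$$\begin{aligned}
H(S_t\mid F_{t-1})&\le H(S_t\mid S_1,\dots,S_{t-1}),\\
H(w_{t-1}\mid F_{t-1},S_t)&\le H(w_{t-1}\mid F_{t-2})\le\mathbb Ea_{t-1}/5,\\
H(J_t\mid F_{t-1},S_t,w_{t-1})&\le1+\log(4/3)\,\mathbb Ea_t.
\end{aligned}$$
The second line uses property 3 of Lemma 4.1, and its left side vanishes for $t=1$. Summing over $t$ gives
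$$a\log2\le H_\pi+a/5+T+a\log(4/3).$$
Since $\log(3/2)>2/5$, we obtain $a\le5(H_\pi+T)$.

**Step 5: Conclusion.** Put $x=(H_\pi+T)/T$. Then
$$\psi(a/T)\le\psi(\min\{N,5x\})\le5x\log(e+N/x),$$
and (6) yields (2). By (1), $H_\pi\le T\psi(b)$. Since $\psi(b)\ge b\ge1$, we have $x\le2\psi(b)$. The function $x\log(e+N/x)$ is increasing, so
$$x\log(e+N/x)\le2\psi(b)\log(e+n/b)\le Cb\Lambda^2.$$
The mean squared error is therefore at most $CTb\Lambda^2/k^2=C\Lambda^2/k$. ∎

## C Additional Material for Section 4.3

### C.1 Two Lemmas

**Lemma C.1.** *Fix $\lfloor N/\ell\rfloor$ disjoint groups of $\ell$ agents. If $m\ge1$ and $n\ge8m\ell3^\ell$, then with probability at least $4/5$, at least $m$ groups lie entirely in $Z$.*

*Proof.* Since $\ell\le n/2$, a given group lies in $Z$ with probability
$$p=\prod_{j=0}^{\ell-1}\frac{n-j}{2n-j}\ge3^{-\ell}.$$
The factors decrease in $j$, so two given groups both lie in $Z$ with probability at most $p^2$. The number of groups in $Z$ thus has mean $\mu\ge np/\ell\ge8m$ and variance at most $\mu$. By Chebyshev's inequality, it is below $m$ with probability at most $\mu/(7\mu/8)^2\le8/49$. ∎

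**Lemma C.2.** *Let $g\ge1$ be an integer, $m=16g^2$, and $\eta=1/(16g)$. Let $h,u_1,\dots,u_m$ be independent fair bits. Flag each index $j$ with $u_j=h$ independently with probability $2\eta$, and flag no others. Let $G$ be the number of flags. Any guess $\hat h$ based on the flags, the unflagged bits, and independent randomness satisfies*
$$\mathbb P(g\le G\le4g,\ \hat h\ne h)\ge1/12.$$

*Proof.* The flags are independent Bernoulli$(\eta)$ variables, independent of $h$. So $G$ is binomial with integer mean $g$, and therefore has median $g$. With Markov's inequality, this gives $\mathbb P(g\le G\le4g)\ge1/4$.

Given the flags and $h$, the unflagged bits are independent, and each equals $h$ with probability $1/2-d$, where
$$d=\frac{\eta}{2(1-\eta)}\le\frac{8\eta}{15}.$$
The Hellinger affinity between the two possible laws of one bit is $\sqrt{1-4d^2}$. The two joint laws thus have total variation distance at most
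$$\sqrt{1-(1-4d^2)^m}\le2d\sqrt m\le4/15.$$
Given any set of flags, the guess is therefore wrong with probability at least $1/3$. ∎

### C.2 Proof of Theorem 4.4

In each case we fix a policy, draw a random population, and bound the average risk from below. Every treated agent earns zero. Unspecified rewards are zero and unspecified observations are constant.

**One round.** Put
$$b'=\min\{b,\lfloor n/24\rfloor\},\qquad L=\min\{b',\lfloor\log_3(n/(8b'))\rfloor\},\qquad m=\lfloor b'/L\rfloor.$$
Then $b'\ge b/48$, $L\ge1$, and $b'/2\le mL\le b'$. Form fixed groups of size $L$. If at least $m$ groups lie in $Z$, the policy treats the first $m$ of them. Otherwise it treats nobody. By Lemma C.1, the first case has probability at least $4/5$.

Let $y$ be constant on each group, with independent fair bits as values. In the first case, given all the data, $-k\tau^{\rm real}$ is $L$ times a Binomial$(m,1/2)$ variable. Its variance is $mL^2/4\ge b'L/8$. Every estimator therefore satisfies
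$$k^2\,\mathbb E(\theta-\tau^{\rm real})^2\ge b'L/10\ge c\min\{k^2,k\Lambda\}.$$

**Several rounds.** Put $K=\min\{\lfloor T/2\rfloor b,\lfloor n/144\rfloor\}$, so that $k/288\le K\le k$. If $K<16$, then $k$ is bounded by a constant, and the one-round construction with a single treatment suffices. Otherwise put
$$g=\lfloor\sqrt K/4\rfloor,\qquad m=16g^2,\qquad L=\min\{\lfloor\sqrt K\rfloor,\lfloor\log_{18}(n/(8K))\rfloor\}.$$
Then $g,L\ge1$, $m\le K$, and $4gL\le K$.

Form fixed groups, each consisting of one *pilot* and $L$ *members*. Since $(L+1)3^{L+1}\le18^L$, Lemma C.1 shows that at least $m$ groups lie in $Z$ with probability at least $4/5$.

Draw a fair bit $h$. Give every group a bit $u_j$ and a flag by the rule of Lemma C.2. The members of group $j$ have $y_i=u_j$, and its pilot has $y_i=0$. Treating the pilot produces an observation that reveals the group's flag.

The policy does nothing unless at least $m$ groups lie in $Z$. In that case, it treats the pilots of the first $m$ such groups during the first $\lfloor T/2\rfloor$ rounds. Let $G$ be the number of flags it finds. If $G\le4g$, it uses the remaining rounds to treat all members of those flagged groups. Both phases fit the budget.

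Condition on a value of $Z$ with enough groups. On the event $G\le4g$,
$$k\tau^{\rm real}=-hLG.$$
On this event the data consist of the $m$ flags, the bits of the unflagged piloted groups, and the bits of the unpiloted groups. The last of these are independent of $h$ and of the piloted groups.

Guess $h$ by rounding $k\theta$ to the nearer of $0$ and $-LG$. By Lemma C.2, with overall probability at least $\frac45\cdot\frac1{12}$, we have $k|\theta-\tau^{\rm real}|\ge Lg/2$. Hence
$$k^2\,\mathbb E(\theta-\tau^{\rm real})^2\ge L^2g^2/60\ge c\min\{k^2,\ k\log^2(en/k)\}.\qquad∎$$

## D Additional Material for Section 4.4

### D.1 Proof of Theorem 4.6

By a Schur complement, the last constraint in (3) is a linear matrix inequality of size $N+M$. The $M$ listed assignments are i.i.d., and given the list, the position of the actual assignment is uniform. The solution depends only on the list and the covariates. Therefore
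$$k^2\,\mathbb E\big[(\theta^{\rm sdp}-\tau^{\rm real})^2\mid\text{list}\big]=\frac1M\sum_j\langle v^j,y\rangle^2\le y^\top\Gamma y\le\operatorname{tr}\Gamma.$$
This gives the first inequality, and Markov's inequality gives the coverage.

For the second inequality, take any linear estimator $v$ with $r=\max_y\mathbb E\langle v,y\rangle^2<\infty$. Averaging over sign vectors $y$ gives $\mathbb E\|v\|^2\le r$. Replace $v$ by $\mathbf 1_{S_1}$ whenever $\|v\|^2>10b^2$. This event has probability at most $r/(10b^2)$, and $y(S_1)^2\le b^2$. The modified vector has worst-case value $r'\le1.1r$, with $\|v\|^2\le10b^2$ and $\mathbb E\|v\|^2\le r'$.

Let $\Sigma=\mathbb Evv^\top$. Nesterov's theorem [12], in its dual form, states that for every positive semidefinite $\Sigma$ there is a diagonal $\Gamma_0\succeq\Sigma$ with
$$\operatorname{tr}\Gamma_0\le\frac\pi2\max_{y\in[-1,1]^N}y^\top\Sigma y.$$
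Apply the modified rule independently to each listed assignment, and let $\hat\Sigma$ be the empirical second-moment matrix of the resulting vectors. These vectors and $\Gamma_0+\|\hat\Sigma-\Sigma\|_F\,\mathrm{Id}$ are feasible for (3). Also,
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\mathbb E\|v\|^4/M\le10b^2r'/M\le r'/(2N^2).$$
Thus
$$\mathbb E\operatorname{tr}\Gamma\le\frac\pi2r'+\sqrt{r'/2}\le\Big(\frac\pi2+\frac18\Big)r'+1\le2r+1.$$
Taking the infimum over $v$ completes the proof. ∎

### D.2 Proof of Theorem 4.7

We draw both the policy and the population at random. Put $g=\lfloor\min\{b,\sqrt{n/2}\}/4\rfloor\ge1$ and $m=16g^2\le n-b$.

Draw a fair bit $h$, and give each agent a bit $y_i=u_i$ and a flag by the rule of Lemma C.2. Give each agent an independent password, uniform on $[0,1]$, which is observed only if the agent is treated in round one. Treated agents earn zero. All flags and passwords are built into the policy. For each assignment $z$, independently choose a uniform $b$-subset $\phi(z)\subseteq z$.

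On arm $z$, the policy first treats $\phi(z)$. In round two, it checks that its input contains the correct passwords of $\phi(z)$. If so, it examines the first $m$ agents of $z\setminus\phi(z)$ and treats the flagged ones, provided there are at most $4g$. In all other cases it treats nobody.

Run the estimator with a modified oracle that answers $\emptyset$ to every second-round query with $z\ne Z$. We claim that all its answers agree with the true oracle with probability at least $23/24$.

- When an assignment $z\ne Z$ is first queried, $\phi(z)$ is independent of everything seen so far. It equals $S_1$ with probability at most $1/\binom nb$. By a union bound, this happens for some query with probability at most $1/24$.
- If $\phi(z)\ne S_1$, then $\phi(z)$ contains an agent whose password has not been observed. The password check fails almost surely, and the true answer is also $\emptyset$.

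Give the estimator the bits of $S_1$ for free, and let $G$ be the number of flags among the $m$ agents examined in the actual trial. Second-round queries with $z=Z$ can be answered from the trial data. So on the event $G\le4g$, the estimator's view under the modified oracle is a function of those $m$ flags, the unflagged bits among those agents, and independent randomness. On the same event,
$$k\tau^{\rm real}=-y(S_1)-hG.$$
Rounding as before, Lemma C.2 gives $k|\theta-\tau^{\rm real}|\ge g/2$ with probability at least $1/12$ under the modified oracle. Under the true oracle, this probability is at least $1/24$.

The average mean squared error is thus at least $g^2/(96k^2)\ge c\min\{1,n/k^2\}$. Some fixed policy and population attain this bound. ∎
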